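\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assume}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ropt}{\rho^\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Exponential Convergence of the Sum-of-Squares Hierarchy over Couplings under Density, Support and Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
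Tran and Soh recently introduced a Sum-of-Squares (SOS) hierarchy for minimizing a quadratic functional over couplings of probability measures. They proved that it converges, but gave no rate. We study its main instance, the Gromov--Wasserstein problem with squared Euclidean distances between measures on $\RR^n$ and $\RR^k$, $k\le n$. Suppose the supports are compact, the first marginal has a bounded density, and every optimal coupling has a cross-covariance matrix of rank $k$. We prove that the error at level $r$ is at most $C\exp(-cr/\log r)$. The second marginal may be singular, and no uniqueness, smoothness or growth condition is imposed on the optimal couplings.

The same rate holds for all polynomial costs, with a twist condition in place of the rank condition. For any two nondegenerate Gaussian measures the error is at most $C\exp(-r^c)$. The density cannot be dropped from the uniform version of our bound: for every $r\ge4$ there are marginals on a fixed set of $32$ points that meet the other hypotheses uniformly and have error at least $r^{-C}$.

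The proof has two main ingredients. The first turns decision trees with overlapping cells into bounds for the hierarchy, at a level nearly linear in the depth. The second is a dimension-free inequality for cycles of paraboloids, which compensates for the lack of twist in the Gromov--Wasserstein cost.
\end{abstract}

\section{Introduction}

In this paper, we ask how quickly the convex relaxations of Tran and Soh~\cite{TS} approach the value of a quadratic optimal transport problem. Let $\mu$ and $\nu$ be probability measures with supports $\cX\subseteq\RR^n$ and $\cY\subseteq\RR^k$. Write $z=(x,y)$ for a point of $\cZ=\cX\times\cY$, and let $\Pi$ be the set of couplings of $\mu$ and $\nu$. The problem is
\begin{equation}\label{eq:problem}
\ropt:=\inf_{\pi\in\Pi}F(\pi),\qquad F(\pi):=\int_{\cZ^2}c(z,z')\,d\pi(z)\,d\pi(z').
\end{equation}

{\bf The hierarchy.} Let $\Pi_r$ be the set of laws $\bP$ of $(z_1,\dots,z_{2r})\in\cZ^{2r}$ with the following properties.
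\begin{itemize}
\item[(Sym)] $\bP$ is invariant under permutations of $z_1,\dots,z_{2r}$.
\item[(Mar)] $x_1$ has law $\mu$ and is independent of $(z_2,\dots,z_{2r})$. Likewise, $y_1$ has law $\nu$ and is independent of $(z_2,\dots,z_{2r})$.
\item[(PSD)] For $0\le t\le r$ and all bounded Borel functions $f$ and $g\ge0$,
\[
\int f(z_1,\dots,z_t)\,f(z_{t+1},\dots,z_{2t})\,g(z_{2t+1},\dots,z_{2r})\,d\bP\ge0 .
\]
\end{itemize}
The relaxation at level $r$, as defined in~\cite[Section 3]{TS}, is
\[
\rho^{(r)}:=\inf_{\bP\in\Pi_r}\int c(z_1,z_2)\,d\bP .
\]
Since $\pi^{\otimes2r}\in\Pi_r$ for $\pi\in\Pi$, we have $\rho^{(r)}\le\ropt$. Tran and Soh prove that $\rho^{(r)}\to\ropt$ under continuity and tightness assumptions. Their proof passes to finer and finer discretizations and gives no rate.

This might suggest that continuous marginals are harder for the hierarchy than discrete ones, for which the general rates are inverse polynomial. We show that, under a rank or twist condition, a bounded density makes the convergence much faster.

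\subsection{The Gromov--Wasserstein problem}

Our main result concerns the Gromov--Wasserstein (GW) cost~\cite{Mem}
\begin{equation}\label{eq:gw}
c(z,z')=\bigl(|x-x'|^2-|y-y'|^2\bigr)^2 .
\end{equation}
For this cost we always take $k\le n$ and both marginals centered, which loses no generality. Let $M(\pi):=\int xy^\top d\pi$ be the cross-covariance matrix, and let $\sigma_k$ denote the $k$-th largest singular value.

\begin{assume}\label{as:main}
For some $\Gamma\ge2$:
\begin{itemize}
\item[(a)] $|x|\le\Gamma$ on $\cX$ and $|y|\le\Gamma$ on $\cY$;
\item[(b)] $\mu$ has a Lebesgue density bounded by $\Gamma$;
\item[(c)] $\sigma_k(M(\pi))\ge1/\Gamma$ for every $\pi\in\Pi$ with $F(\pi)\le\ropt+1/\Gamma$.
\end{itemize}
\end{assume}

By weak compactness of $\Pi$, such a $\Gamma$ exists whenever the supports are compact, $\mu$ has a bounded density, and $M(\pi)$ has rank $k$ for every optimal $\pi$.

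\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $n$, such that for the cost \eqref{eq:gw}, under Assumption~\ref{as:main},
\[
0\le\ropt-\rho^{(r)}\le\Gamma^{C}\exp\Bigl(-\frac{r}{\Gamma^{C}\log r}\Bigr)\qquad\text{for all }r\ge4 .
\]
\end{theorem}

For fixed $n$ and $\Gamma$, accuracy $\varepsilon$ is therefore reached at level $O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$. The density of $\mu$ need not be continuous or bounded below, and $\nu$ may be discrete. There may be infinitely many optimal couplings, and they need not be induced by maps. Because the dependence on $\Gamma$ is polynomial, we can also treat unbounded supports.

\begin{theorem}\label{thm:unbounded}
Consider the cost \eqref{eq:gw}. Suppose $\mu$ has a bounded density, $\mu$ and $\nu$ have finite moments of all orders, and $M(\pi)$ has rank $k$ for every optimal $\pi$. Then $\ropt-\rho^{(r)}=O(r^{-N})$ for every $N$. If moreover $\int e^{|x|^\theta}d\mu+\int e^{|y|^\theta}d\nu<\infty$ for some $\theta>0$, then $\ropt-\rho^{(r)}=O(\exp(-r^{\theta'}))$ for some $\theta'>0$.
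\end{theorem}

\subsection{Other polynomial costs}

For a general cost, the linearization of $F$ at $\pi$ is the transport cost
\[
c_\pi(z):=\int\bigl(c(z,z')+c(z',z)\bigr)\,d\pi(z').
\]
The rank condition is replaced by a quantitative form of the twist condition of optimal transport. The functional $F$ may be indefinite.

\begin{theorem}\label{thm:twist}
Let $c$ be a polynomial, let $\cX$ and $\cY$ be compact, and let $\mu$ have a bounded density. Suppose that for every optimal $\pi$ there is $\sigma>0$ with
\begin{equation}\label{eq:twist}
|\nabla_xc_\pi(x,y)-\nabla_xc_\pi(x,y')|\ge\sigma|y-y'|\qquad\forall\,x\in\cX,\ y,y'\in\cY .
\end{equation}
Then $\ropt-\rho^{(r)}\le C\exp(-r/(C\log r))$ for all $r\ge4$, where $C$ depends on $c$, $\mu$ and $\nu$.
\end{theorem}

\subsection{The role of the density}

Our last result shows that Theorem~\ref{thm:main} is false without part (b) of Assumption~\ref{as:main}.

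\begin{theorem}\label{thm:lower}
There are a constant $\Gamma_0$ and a set $S$ of $32$ unit vectors in $\RR^{12}$ with the following property. For each $r\ge4$ there are centered measures $\mu,\nu$ on $S$, depending on $r$, that satisfy parts (a) and (c) of Assumption~\ref{as:main} with $\Gamma=\Gamma_0$, and for which the cost \eqref{eq:gw} gives $\ropt-\rho^{(r)}\ge r^{-\Gamma_0}$.
\end{theorem}

All four theorems concern the hierarchy over measures. They do not address the further truncation of moments in~\cite[Section 5]{TS}, and they are not bounds on running time. We do not know whether the factor $\log r$ or the rank condition can be removed.

\subsection{Examples}

{\bf Gaussian measures.} The rank condition is automatic when both marginals have positive densities on the whole space (Proposition~\ref{prop:rank}). So both conclusions of Theorem~\ref{thm:unbounded} hold for every pair of nondegenerate Gaussian measures. This is the first family of experiments in~\cite{TS}. Its optimal couplings are in general not Gaussian~\cite{HSY}.

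{\bf Uniform measures and nearby shapes.} By the same proposition, Theorem~\ref{thm:main} applies when $\mu$ is uniform on a convex body and $\nu$ is uniform on a ball or a sphere. It also applies to any compactly supported pair in which $\mu$ has a bounded density and $\ropt<4\lambda_{\min}(\Sigma_\nu)^2$, where $\Sigma_\nu$ is the covariance of $\nu$.

{\bf Quadratic kernels.} If $c$ has degree at most two in each of $z$ and $z'$, then $c_\pi$ equals $x^\top A_\pi y$ plus functions of $x$ or $y$ alone. Condition \eqref{eq:twist} holds when $A_\pi$ has rank $k$. An example is the inner-product GW cost $(\ip x{x'}-\ip y{y'})^2$, for which $A_\pi=-4M(\pi)$.

\subsection{Related work}

{\bf Relaxations of the GW problem.} A semidefinite relaxation of the discrete problem appears in~\cite{CNKS}. Tran, Nguyen and Soh~\cite{TNS} extend it to a hierarchy and study its rate for a fixed number of atoms. Mula and Nouy~\cite{MN} apply moment relaxations to continuous transport problems. Hierarchies based on symmetric extensions can also be analyzed by finite de Finetti theorems~\cite{DF,ZKSP}, which give inverse polynomial errors.

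{\bf Rates for SOS hierarchies.} The polynomial kernel method gives $O(r^{-2})$ on the sphere, the ball and the simplex~\cite{FF,Slot}. The sharp worst-case rate for regular Archimedean constraints has been announced to be $\Theta(r^{-4})$~\cite{BGH}. The faster results we know of assume nondegenerate minimizers. These are the finite convergence theorem of Nie~\cite{Nie} and the superpolynomial rates of Bach and Rudi~\cite{BR} on the torus.

As in~\cite{BR}, we truncate the Fourier series of smooth square roots. Our bump functions follow Ingham~\cite{Ing}. The principle that query algorithms produce sums of squares is developed by Kaniewski, Lee and de Wolf~\cite{KLW}, and Theorem~\ref{thm:tree} is close in spirit to Sherstov's robust polynomials~\cite{She}.

{\bf Structure of optimal couplings.} The reduction of \eqref{eq:gw} to a finite-dimensional family of linear transport problems is known; see~\cite{ZGMS}. When $k=n$ these problems are generally not twisted. Optimal couplings may then split mass~\cite{DLV,HSY}, as they do for transport between convex hypersurfaces~\cite{GM}. Lemma~\ref{lem:bv} is an elementary version of the estimates on subdifferentials used in the stability theory of optimal transport~\cite{CDM}. The flow in the proof of Lemma~\ref{lem:cycle} is akin to Lieutier's flow on the medial axis~\cite{Lie}, and the passage from cycles to potentials is Rockafellar's~\cite{Roc}.

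\subsection*{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_K$ for the supremum norm on $K$. A \emph{statistic} is a function $\pi\mapsto\int f\,d\pi$ on $\Pi$, where $f$ is bounded and Borel, possibly vector valued. We put $h_j:=2^{-j}$ for $j\in\ZZ$. The constant $C$ may change from line to line.

\section{Background on the hierarchy}

\subsection{From measures to linear functionals}

Let $K\subset\RR^N$ be compact and convex. A \emph{level-$r$ functional for $K$} is a linear functional $L$ on the polynomials of degree at most $2r$ such that $L(1)=1$ and
\begin{equation}\label{eq:level}
L(g_1\cdots g_s\,p^2)\ge0
\end{equation}
whenever $g_1,\dots,g_s$ are affine and nonnegative on $K$, and $s+2\deg p\le2r$.

\begin{lemma}\label{lem:functional}
Let $f:\cZ\to\RR^N$ be bounded and Borel, and let $K$ be the closure of $\{\int f\,d\pi:\pi\in\Pi\}$. For $\bP\in\Pi_r$, the formula
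\[
L(v_{i_1}\cdots v_{i_s}):=\int f_{i_1}(z_1)\cdots f_{i_s}(z_s)\,d\bP
\]
defines a level-$r$ functional for $K$.
\end{lemma}

\begin{proof}
Let $t=\deg p$. After adding factors equal to $1$, we may assume $s=2r-2t$. By (Sym) there is a bounded function $\hat p$ on $\cZ^t$ such that $L(g_1\cdots g_sp^2)=B(g_1\circ f,\dots,g_s\circ f)$, where
\[
B(w_1,\dots,w_s):=\int\hat p(z_1,\dots,z_t)\,\hat p(z_{t+1},\dots,z_{2t})\prod_{i=1}^sw_i(z_{2t+i})\,d\bP .
\]
We claim that $B\ge0$ if $w_1,\dots,w_j$ have nonnegative integrals against every coupling and $w_{j+1},\dots,w_s$ are pointwise nonnegative. For $j=0$ this is (PSD). If it holds for $j-1$, then $E\mapsto B(w_1,\dots,w_{j-1},\one_E,w_{j+1},\dots,w_s)$ is a nonnegative measure on $\cZ$. By (Mar) this measure is a multiple of a coupling, so the claim holds for $j$. The case $j=s$ gives \eqref{eq:level}.
\end{proof}

\subsection{Splitting the objective}\label{sec:split}

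Let $\cZ$ be compact and let $c$ be a polynomial. There are polynomial maps $c_0$, $\varphi_+$ and $\varphi$ such that, for all $r$ and all $\bP\in\Pi_r$,
\begin{equation}\label{eq:split}
\int c\,d\bP=\int\Bigl(c_0(z_1)+\ip{\varphi_+(z_1)}{\varphi_+(z_2)}-\ip{\varphi(z_1)}{\varphi(z_2)}\Bigr)d\bP .
\end{equation}
For Theorem~\ref{thm:twist} we symmetrize $c$, diagonalize its matrix of coefficients, and take $c_0=0$. For the GW cost we expand \eqref{eq:gw} and use (Mar) and the centering. This gives
\begin{equation}\label{eq:gwsplit}
c_0=\mathrm{const}-4|x|^2|y|^2,\qquad\varphi_+=0,\qquad\varphi=\sqrt8\,xy^\top .
\end{equation}
Let $d$ be the number of components of $\varphi$. Let $R\ge1$ bound $|c_0|$, $|\varphi_+|$ and $|\varphi|$ on $\cZ$. Put $m(\pi)=\int\varphi\,d\pi$, $m_+(\pi)=\int\varphi_+d\pi$, and
\[
G:=F-\ropt=\int c_0\,d\pi+|m_+|^2-|m|^2-\ropt .
\]
For $a\in\RR^d$, the function $H_a:=G+|m-a|^2$ is convex and nonnegative on $\Pi$. Fix a minimizer $\pi_a$, and put $b_a:=m_+(\pi_a)$ and $g_a:=H_a(\pi_a)$. Then
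\begin{equation}\label{eq:ell}
H_a=G+|m-a|^2=\ell_a+|m_+-b_a|^2,
\end{equation}
where
\[
\ell_a(\pi)=\int c_a\,d\pi+\mathrm{const},\qquad c_a:=c_0+2\ip{b_a}{\varphi_+}-2\ip a\varphi .
\]
By first-order optimality, $\pi_a$ is an optimal transport plan for the cost $c_a$. Hence
\begin{equation}\label{eq:ga}
\ell_a\ge g_a=G(\pi_a)+|m(\pi_a)-a|^2\ge0\qquad\text{on }\Pi .
\end{equation}

\section{From decision trees to SOS bounds}\label{sec:tree}

In this section we show that the hierarchy can imitate an adaptive case analysis, provided the cases overlap. All constants here are absolute.

Fix a compact convex set $K\subset\RR^N$ and $\eta\in(0,1]$. An \emph{$\eta$-tree of depth $D\ge1$} is a rooted tree whose leaves are at depth $D$. Each internal node carries a \emph{query}, which is an affine function $u$ with $\|u\|_K\le1$. The node has one child for each \emph{answer} $\alpha\in\frac\eta8\ZZ\cap[-1,1]$. The \emph{cell} of a leaf is the set of points of $K$ at which $|u-\alpha|\le\eta$ for every query and answer on the path to that leaf. Cells are compact and convex, and may be empty.

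A \emph{certificate on a cell $E$} for a quadratic polynomial $Q$ is an identity
\[
Q=\sum_ig_ig_i'+\sum_il_i^2,
\]
where $g_i,g_i',l_i$ are affine and $g_i,g_i'\ge0$ on $E$. Its \emph{size} is $\sum_i\|g_i\|_K\|g_i'\|_K+\sum_i\|l_i\|_K^2$.

\begin{theorem}\label{thm:tree}
Suppose $Q$ has a certificate of size at most $B$ on every cell of an $\eta$-tree of depth $D$. Then for $r\ge4$, every level-$r$ functional $L$ for $K$ satisfies
\[
L(Q)\ge-B\Bigl(\frac C\eta\Bigr)^{D+2}\exp\Bigl(-\frac{\eta r}{C\log r}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\gamma=\eta/(8C_1)$, where the constant $C_1\ge1$ is fixed below. Put $\lambda=\gamma/(1+\log r)$ and $\tau=\lambda/e$. For a real function $f(\theta)=\sum_j\hat f(j)e^{i\ip j\theta}$ on a torus $\TT^J=(\RR/2\pi\ZZ)^J$, define
\[
\|f\|_A:=\sum_j|\hat f(j)|,\qquad\|f\|_\cW:=\sum_j|\hat f(j)|\,e^{\tau\min(|j|_1,r)} .
\]
Both norms are submultiplicative. Let $\cW$ be the Banach algebra defined by the second one.

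\smallskip
[Bump functions]: Let $\kappa$ be the law of a sum of independent variables, uniform on $[-\lambda/i,\lambda/i]$ for $i=1,\dots,r$. It is even and supported in $[-\gamma,\gamma]$. Its characteristic function satisfies $|\hat\kappa(j)|\le\prod_{i\le r}\min(1,i/(\lambda|j|))$, and each factor with $i\le\tau|j|$ is at most $1/e$. Therefore
\[
\|f*\kappa\|_\cW\le e\|f\|_A\qquad\text{for }f\text{ on }\TT .
\]
The tent $(1-|\theta|/\gamma)_+$ has $A$-norm $1$ and integral $\gamma$. Convolve it with $\kappa$ and normalize in $L^2$. This gives a function $\xi$ with
\[
\operatorname{supp}\xi\subseteq[-2\gamma,2\gamma],\qquad\int_\TT\xi^2\,d\theta=1,\qquad\|\xi\|_\cW^2\le4e^2/\gamma .
\]

Let $\chi$ be the trapezoid equal to $1$ on $[-3\gamma,3\gamma]$ and to $0$ outside $[-4\gamma,4\gamma]$. For $t\in\TT$, the function $f_t(\theta)=\chi(\theta-t)(\cos\theta-\cos t)$ satisfies $\|f_t\|_2\le C\gamma^{3/2}$ and $\|f_t'\|_2\le C\gamma^{1/2}$. Splitting its Fourier series at $|j|=1/\gamma$ and applying Cauchy--Schwarz gives $\|f_t\|_A\le C\gamma$. Hence
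\[
\zeta_t:=f_t*\kappa+(1-\hat\kappa(1))\cos\theta
\]
satisfies $\|\zeta_t\|_\cW\le C_1\gamma=\eta/8$ for an absolute constant $C_1$. It equals $\cos\theta-\cos t$ when $|\theta-t|\le2\gamma$.

Partition $\TT$ into Borel sets $I_\alpha$, one for each answer, so that $|\cos t-\alpha|\le\eta/8$ on $I_\alpha$. For $t\in I_\alpha$ we have $\|\zeta_t+\cos t-\alpha\|_\cW\le\eta/4$. The binomial series for the square root now shows that
\begin{equation}\label{eq:root}
\frac\eta2\pm(\cos\theta-\alpha)=f_\pm(\theta)^2\quad\text{on }\operatorname{supp}\xi(\cdot-t),\qquad\text{with }\|f_\pm\|_\cW^2\le\eta .
\end{equation}

\smallskip
[Rewriting the certificates]: Fix a leaf with cell $E$. Let $e_1,\dots,e_{2D}$ be the functions $\eta/2\pm(u-\alpha)$ along its path. Suppose $g$ is affine, $g\ge0$ on $E$, and $\|g\|_K\le1$. At each point of $K\setminus E$, some $e_j$ is less than $-\eta/2$. So the maximum of $g$ and of the functions $g-2e_j/\eta$ is nonnegative on $K$. By the minimax theorem, some convex combination of these functions is nonnegative on $K$. It is also at most $6/\eta$ there. Thus
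\begin{equation}\label{eq:farkas}
g=\frac3\eta(1+u')+\sum_j\beta_je_j,\qquad\|u'\|_K\le1,\quad\beta_j\ge0,\quad\sum_j\beta_j\le\frac2\eta,
\end{equation}
with $u'$ affine. Apply this, after normalization, to every $g_i$ and $g_i'$ in every certificate.

Let $\mathbf u=(u_1,\dots,u_J)$ list the queries (one for each internal node), the functions $u'$, and the normalized functions $l_i$. Each leaf then gives a quadratic polynomial $Q_E$ in $J$ variables with $Q_E(\mathbf u)=Q$. Put $q_E(\theta)=Q_E(\cos\theta_1,\dots,\cos\theta_J)$. Then $\|q_E\|_A\le CB/\eta^2$.

Suppose the path to $E$ has queries $u_{i_1},\dots,u_{i_D}$ and answers $\alpha_1,\dots,\alpha_D$. For $t$ in $I_E:=I_{\alpha_1}\times\dots\times I_{\alpha_D}$, put
\[
\Xi_{E,t}(\theta):=\prod_{j=1}^D\xi(\theta_{i_j}-t_j),\qquad\Lambda_E:=\int_{I_E}\Xi_{E,t}^2\,dt .
\]
Summing from the leaves to the root gives $\sum_E\Lambda_E=1$. The sets $I_E$ have total volume $(2\pi)^D$, so $\sum_E\|\Lambda_E\|_\cW\le(C/\eta)^D$. Now use \eqref{eq:root}, \eqref{eq:farkas} and the identity
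\begin{equation}\label{eq:cos}
2(1\pm\cos\theta)=(1\pm\cos\theta)^2+\sin^2\theta .
\end{equation}
They show that
\begin{equation}\label{eq:sos}
\Xi_{E,t}^2\,q_E=\sum_if_i^2\qquad\text{with}\qquad\sum_i\|f_i\|_\cW^2\le B(C/\eta)^{D+2}.
\end{equation}

\smallskip
[Transferring $L$ to the torus]: Let $f_{\le s}$ be the part of the Fourier series of $f$ with $|j|_1\le s$. If $f=f_{\le s}$, then the average of $f(\pm\theta_1,\dots,\pm\theta_J)$ over all signs is a polynomial of degree at most $s$ in the $\cos\theta_i$. Let $f^\flat$ be the result of substituting $u_i$ for $\cos\theta_i$ in it.

If $f=f_{\le r}$, write $f=\sum_{T\subseteq\{1,\dots,J\}}p_T(\cos\theta)\prod_{i\in T}\sin\theta_i$ with $\deg p_T\le r-|T|$. Then
\[
(f^2)^\flat=\sum_Tp_T(\mathbf u)^2\prod_{i\in T}(1-u_i)(1+u_i),
\]
so $L((f^2)^\flat)\ge0$ by \eqref{eq:level}. With \eqref{eq:cos}, this gives $|L((\cos\ip j\theta)^\flat)|\le1$ for $|j|_1\le r$. Also $(\sin\ip j\theta)^\flat=0$. Hence the functional $\hat L(f):=L((f_{\le r})^\flat)$ satisfies $|\hat L(f)|\le\|f\|_A$.

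Put $\vartheta=e^{-\tau r/2}$. For $f\in\cW$ we have $\|f-f_{\le r/2}\|_A\le\vartheta\|f\|_\cW$. Consequently
\begin{equation}\label{eq:almostpos}
\hat L(f^2)\ge\hat L\bigl((f_{\le r/2})^2\bigr)-2\vartheta\|f\|_\cW^2\ge-2\vartheta\|f\|_\cW^2 .
\end{equation}

\smallskip
[Conclusion]: The function $q_E$ is even in each variable, $q_E^\flat=Q$, and $r/2+2\le r$. Since $\sum_E(\Lambda_E)_{\le r/2}=1$, it follows that
\[
L(Q)=\sum_E\hat L\bigl((\Lambda_E)_{\le r/2}\,q_E\bigr)\ge\sum_E\int_{I_E}\hat L(\Xi_{E,t}^2q_E)\,dt-\vartheta\sum_E\|\Lambda_E\|_\cW\|q_E\|_A .
\]
By \eqref{eq:sos} and \eqref{eq:almostpos}, the right side is at least $-\vartheta B(C/\eta)^{D+2}$.
\end{proof}

\section{Convergence of the hierarchy}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:twist}, in the notation of Section~\ref{sec:split}.

The only nonconvex term of $G$ is $-|m|^2$, so we would like to locate $m$ by binary search. Once $m$ is known to lie within $h$ of $a$, the natural next query is $(m-a)/h$. Theorem~\ref{thm:tree} does not allow it, because a query must be bounded on all of $\Pi$. The following property provides a bounded substitute at each scale.

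\begin{assume}[Multiscale decomposition]\label{as:multi}
There is $\Theta\ge2R$ such that, for every $a$ with $|a|\le8R$, there are statistics $S^a_j:\Pi\to\RR^d$ and $N^a_j:\Pi\to\RR$, $j\ge0$, which satisfy on $\Pi$
\[
S^a_0=m-a,\qquad|S^a_j|\le\Theta h_j,\qquad|S^a_j-S^a_{j+1}|\le N^a_j,\qquad\sum_{j\ge0}h_jN^a_j\le\Theta\ell_a .
\]
\end{assume}

We put $S^a_j=m-a$ for $j<0$. The bound $|S^a_j|\le\Theta h_j$ remains true, and telescoping gives
\begin{equation}\label{eq:bias}
|m-a-S^a_j|\le\Theta\ell_a/h_j\qquad\text{for all }j\in\ZZ .
\end{equation}

{\bf Summary of the proof.} There are three steps.
\begin{itemize}
\item{\bf Step 1.} Under Assumption~\ref{as:multi}, a tree of depth $O(J)$ certifies $G\ge-O(4^{-J})$. Theorem~\ref{thm:tree} then gives the rate.
\item{\bf Step 2.} When $\mu$ has a bounded density, Assumption~\ref{as:multi} follows from a pointwise approximation of $\varphi(x,y)$ by a sum $\alpha(x)+\beta(y)$. For twisted costs this approximation is immediate.
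\item{\bf Step 3.} For the GW cost we obtain the approximation from an inequality for cycles of paraboloids.
\end{itemize}

\subsection{Step 1: Constructing the tree}

\begin{theorem}\label{thm:abstract}
Under Assumption~\ref{as:multi}, $\ropt-\rho^{(r)}\le\Theta^C\exp(-r/(\Theta^C\log r))$ for all $r\ge4$, where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
Fix an integer $J\ge0$. Put $U=9\Theta\sqrt d$ and $V=5U$. Let $T$ be the least power of two with $T\ge4\Theta(V^2+1)$, and put $\eta=1/(4T\Theta\sqrt d)$. To \emph{measure} $S^a_j$ is to query the $d$ coordinates of $S^a_j/(\Theta h_j)$. The answers give a vector $\hat S$ such that
\begin{equation}\label{eq:measure}
|S^a_j-\hat S|\le h_j/(4T)
\end{equation}
on the cell of every leaf below them.

The tree has two phases. Let $\delta_0$ be the power of two in $[R,2R)$, and let $\delta_i=2^{-i}\delta_0$ and $a_0=0$.
\begin{enumerate}
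\item For $i=0,\dots,J-1$, measure $S^{a_i}_j$ at the scale $h_j=T\delta_i$. Put $a_{i+1}=a_i+\hat S$ if $|\hat S|\le2\delta_i$, and $a_{i+1}=a_i$ otherwise.
\item Put $a=a_J$, and measure $S^a_0,\dots,S^a_J$.
\end{enumerate}
All $a_i$ satisfy $|a_i|\le4\delta_0\le8R$, and the depth is $d(2J+1)$. Only finitely many centers $a_i$ occur in the tree. Apply Lemma~\ref{lem:functional} to $c_0$, $\varphi_+$, $\varphi$ and the integrands of $S_j$ and $N_j$, $j\le J$, at these centers. We regard $G$, $H_a$, $\ell_a$, $S^a_j$ and $N^a_j$ as polynomials on the resulting space, with $S^a_j$ equal to the polynomial $m-a$ for $j\le0$. Then \eqref{eq:ell} is a polynomial identity, and the inequalities that hold on $\Pi$ extend to $K$. By \eqref{eq:split}, $L(G)=\int c\,d\bP-\ropt$.

Fix a leaf, with cell $E$ and final center $a$. We construct a certificate for $G+V^2\delta_J^2/2$ on $E$.

\smallskip
[First phase]: We claim that
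\begin{equation}\label{eq:located}
|m-a|\le5\max\bigl(\delta_J,\sqrt G/V\bigr)\qquad\text{on }E .
\end{equation}
Fix a point of $E$. Suppose $i<J$, $|m-a_i|\le\delta_i$ and $G\le V^2\delta_i^2$. Then $\ell_{a_i}\le(V^2+1)\delta_i^2$ by \eqref{eq:ell}. By \eqref{eq:bias} and \eqref{eq:measure},
\[
|m-a_i-\hat S|\le\Theta(V^2+1)\delta_i/T+\delta_i/4\le\delta_i/2 .
\]
So the step is accepted, and $|m-a_{i+1}|\le\delta_{i+1}$. Now let $i$ be the first index with $G>V^2\delta_i^2$ or $i=J$. Since $|m-a_0|\le\delta_0$, induction gives $|m-a_i|\le\delta_i$. The later steps have total length at most $4\delta_i$. This proves \eqref{eq:located}.

\smallskip
[Second phase]: Suppose $E\ne\emptyset$, and drop the index $a$. Let $v^\circ$ minimize $H$ over $E$, and put
\[
t:=\max\bigl(V\delta_J,\sqrt{H(v^\circ)}\bigr).
\]
At $v^\circ$ we have $G\le t^2$ and $\ell\le t^2$. So $|m-a|\le t/U$ there, by \eqref{eq:located}. For every $j\le J$, the values of $S_j$ on $E$ differ by at most $h_j/(2T)\le h_j/U^2$. Applying \eqref{eq:bias} at $v^\circ$ gives
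\[
|S_j|\le h_j/U^2+t/U+\Theta t^2/h_j\qquad\text{on }E .
\]
Choose $j_*\in\ZZ$ with $Ut\le h_{j_*}<2Ut$. Then $j_*\le J$, and
\begin{equation}\label{eq:small}
|S_j|\le\zeta h_j\quad\text{on }E\text{ for all }j\le j_*,\qquad\text{where }\zeta:=3\Theta/U^2 .
\end{equation}

\smallskip
[The certificate]: We have
\[
|m-a|^2=\sum_{0\le j<j_*}\ip{S_j-S_{j+1}}{S_j+S_{j+1}}+|S_{j_*}|^2 .
\]
If affine functions satisfy $|f|\le\bar f$ and $|g|\le\bar g$ on $E$, then
\[
\bar f\bar g-fg=\tfrac12(\bar f-f)(\bar g+g)+\tfrac12(\bar f+f)(\bar g-g)
\]
is a certificate on $E$. Apply this to each coordinate. By \eqref{eq:small} we may take $(\bar f,\bar g)=(N_j,2\zeta h_j)$ in the sum, and $\bar f=\bar g=\zeta h_{j_*}$ in the last term. We obtain a certificate for
\[
2d\zeta\sum_{0\le j<j_*}h_jN_j+d\zeta^2h_{j_*}^2-|m-a|^2 .
\]
By the choice of $U$, we have $2d\zeta\Theta\le1/2$ and $d\zeta^2h_{j_*}^2\le t^2/2$. Adding a nonnegative affine function therefore gives a certificate for $\ell/2+t^2/2-|m-a|^2$.

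Next, $H-H(v^\circ)=\ip{\nabla H(v^\circ)}{v-v^\circ}+|m_+-m_+(v^\circ)|^2$ is a certificate, because $v^\circ$ is a minimizer over the convex set $E$. Finally, by \eqref{eq:ell},
\[
G+\frac{V^2\delta_J^2}2=\Bigl(\frac{\ell+t^2}2-|m-a|^2\Bigr)+\frac{|m_+-b_a|^2}2+\frac{H-H(v^\circ)}2+\frac{H(v^\circ)+V^2\delta_J^2-t^2}2 .
\]
The last term is a nonnegative constant, so this is the required certificate. Since $\|N_j\|_K\le\Theta^C/h_j$ and $\|S_j\|_K\le\Theta h_j$, its size is at most $\Theta^C(J+1)$. If $E=\emptyset$, every affine function is nonnegative on $E$, and the definition of $G$ already gives a certificate of size at most $\Theta^C$.

\smallskip
[Conclusion]: By Theorem~\ref{thm:tree}, for a suitable $\Lambda=\Theta^C$,
\[
\ropt-\rho^{(r)}\le\Lambda4^{-J}+\Lambda^{J+1}\exp\Bigl(-\frac r{\Lambda\log r}\Bigr).
\]
Take $J=\lfloor r/(2\Lambda\log\Lambda\log r)\rfloor$.
\end{proof}

\subsection{Step 2: Using the density}

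From now on, $\cX\subseteq[-\Gamma,\Gamma]^n$, the density of $\mu$ is at most $\Gamma$, $\Gamma\ge2$, and $C$ depends only on $n$. Let $\Theta_1\ge\max(\Gamma,R)$ bound $c_a$ and its first and second partial derivatives in $x$ on $[-\Gamma-1,\Gamma+1]^n\times\cY$, for all $|a|\le8R$.

Fix such an $a$. By Kantorovich duality~\cite[Theorem 5.10]{Vil}, there is a continuous function $\chi$ on $\cY$, of oscillation at most $2\Theta_1$, such that
\[
\psi(x):=\max_{y\in\cY}\bigl(-c_a(x,y)-\chi(y)\bigr),\qquad W(x,y):=c_a(x,y)+\psi(x)+\chi(y)
\]
satisfy
\begin{equation}\label{eq:slack}
\ell_a(\pi)=g_a+\int W\,d\pi\qquad\text{for all }\pi\in\Pi .
\end{equation}
We define $\psi$ on all of $\RR^n$. Then $W\ge0$ on $\RR^n\times\cY$, and $W\le4\Theta_1$ on $\cZ$. Choose a Borel map $x\mapsto y(x)\in\cY$ with $W(x,y(x))=0$, for instance the lexicographically least maximizer. Define the \emph{defect}
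\[
\Delta(x,y):=|\nabla_xc_a(x,y)-\nabla_xc_a(x,y(x))|+\sqrt{W(x,y)} .
\]

\begin{lemma}\label{lem:bv}
For $0<h\le1$ there is a continuous function $\omega_h\ge0$ on $\cX$ such that
\[
\Delta(x,y)\le\omega_h(x)+(n+1)\frac{W(x,y)}h\quad\text{on }\cZ,\qquad\int\omega_h\,d\mu\le\Theta_1^Ch .
\]
\end{lemma}

\begin{proof}
Let $D_i^+\psi$ and $D_i^-\psi$ be the forward and backward difference quotients with step $h$ in the coordinate direction $e_i$. For $x\in[-\Gamma,\Gamma]^n$, expanding $c_a$ in the inequalities $W(x\pm he_i,y)\ge0$ gives
\[
D_i^-\psi(x)-\frac{\Theta_1h}2-\frac{W(x,y)}h\le-\partial_{x_i}c_a(x,y)\le D_i^+\psi(x)+\frac{\Theta_1h}2+\frac{W(x,y)}h .
\]
Put $\omega_{i,h}=D_i^+\psi-D_i^-\psi+\Theta_1h$. Taking $y=y(x)$ shows that $\omega_{i,h}\ge0$ on the cube. Comparing $y$ with $y(x)$ shows that
\[
|\partial_{x_i}c_a(x,y)-\partial_{x_i}c_a(x,y(x))|\le\omega_{i,h}(x)+W(x,y)/h .
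\]
We have $D_i^-\psi(x)=D_i^+\psi(x-he_i)$ and $|D_i^+\psi|\le\Theta_1$. So the integral of $\omega_{i,h}$ along a segment crossing the cube in direction $e_i$ is at most $(2+2\Gamma)\Theta_1h$. By the bound on the density, $\int\omega_{i,h}\,d\mu\le\Theta_1^Ch$. Since $\sqrt W\le h+W/h$, we may take $\omega_h=h+\sum_i\omega_{i,h}$.
\end{proof}

The function $\omega_h$ depends on $x$ alone. Its integral is therefore small against every coupling, including those far from optimal.

\begin{proposition}\label{prop:gauge}
Let $\Theta_2\ge\Theta_1$. Suppose that whenever $|a|\le8R$ and $g_a\le1/\Theta_2$, there are bounded Borel maps $\alpha:\cX\to\RR^d$ and $\beta:\cY\to\RR^d$ with
\begin{equation}\label{eq:gauge}
|\varphi(x,y)-\alpha(x)-\beta(y)|\le\Theta_2\,\Delta(x,y)\qquad\text{on }\cZ .
\end{equation}
Then Assumption~\ref{as:multi} holds with $\Theta=\Theta_2^C$.
\end{proposition}

\begin{proof}
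If $g_a>1/\Theta_2$, take $N_0=9R$ and $S_j=N_j=0$ for $j\ge1$. This works because $9R\le9R\Theta_2\ell_a$ by \eqref{eq:ga}.

Otherwise put $\tilde\varphi=\varphi-\alpha-\beta$ and $w=m(\pi_a)-a$. Then $|w|^2\le g_a\le1$. Since $\int W\,d\pi_a=0$, letting $h\to0$ in Lemma~\ref{lem:bv} gives $\int\tilde\varphi\,d\pi_a=0$. Hence $m-a=\int\tilde\varphi\,d\pi+w$ on $\Pi$. For $j\ge0$ define
\begin{align*}
Z_j&:=\{(x,y)\in\cZ:W(x,y)\le h_i\,\omega_{h_i}(x)\text{ for }1\le i\le j\},\\
S_j&:=\int_{Z_j}\tilde\varphi\,d\pi+w\,\one_{|w|\le h_j},\qquad N_j:=\int_{Z_j\setminus Z_{j+1}}|\tilde\varphi|\,d\pi+|w|\,\one_{h_{j+1}<|w|\le h_j}.
\end{align*}
Then $S_0=m-a$, $|S_0|\le9R$, and $|S_j-S_{j+1}|\le N_j$. For $j\ge1$ we have $\Delta\le(n+2)\omega_{h_j}$ on $Z_j$, so $|S_j|\le\Theta_2^Ch_j$. On $Z_j\setminus Z_{j+1}$ we have $\Delta\le(n+2)W/h_{j+1}$. These sets are disjoint, so \eqref{eq:slack} gives
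\[
\sum_jh_jN_j\le2(n+2)\Theta_2\int W\,d\pi+2|w|^2\le2(n+2)\Theta_2\,\ell_a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twist}]
We first show that for some $\sigma>0$, the cost $c_a$ satisfies \eqref{eq:twist} with constant $\sigma$ whenever $g_a\le\sigma$. Otherwise, choose a counterexample $a_i$ for each $\sigma=1/i$. By \eqref{eq:ga}, along a subsequence $\pi_{a_i}$ converges weakly to an optimal $\pi$, and $a_i\to m(\pi)$. The coefficients of $c_{a_i}$ then converge to those of $c_\pi$. So $c_{a_i}$ eventually satisfies \eqref{eq:twist} with half the constant of $c_\pi$, a contradiction.

For $g_a\le\sigma$, take $\alpha(x)=\varphi(x,y(x))$ and $\beta=0$. We have $|y-y(x)|\le\Delta(x,y)/\sigma$, and $\varphi$ is Lipschitz on $\cZ$. So the hypothesis of Proposition~\ref{prop:gauge} holds for large $\Theta_2$, and Theorem~\ref{thm:abstract} applies.
\end{proof}

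\subsection{Step 3: Cycles of paraboloids}

A \emph{paraboloid} is a function $P(x)=q|x|^2+\ip px+\mathrm{const}$, and $q$ is its \emph{curvature}. For the GW cost, the functions $-c_a(\cdot,y)$ are paraboloids. Two of them can have the same gradient at $x$ and different curvatures, so $\Delta$ does not control $|y-y(x)|$. The next lemma shows that changes of curvature nevertheless cancel around a cycle, up to the changes of gradient.

\begin{lemma}\label{lem:cycle}
Let $x_1,\dots,x_N$ be points of norm at most $R_0$ in a Euclidean space. Let $P_1,\dots,P_N$ be paraboloids with curvatures $q_i$. With indices modulo $N$, suppose that
\begin{equation}\label{eq:contact}
P_j(x_i)\le P_{i-1}(x_i)=P_i(x_i)\qquad\text{for all }i,j .
\end{equation}
Let $b(x)=\ip x{Bx}$, where $B$ is symmetric with operator norm at most $1$. Then
\[
\Bigl|\sum_i(q_i-q_{i-1})\,b(x_i)\Bigr|\le5000\,R_0\sum_i|\nabla P_i(x_i)-\nabla P_{i-1}(x_i)| .
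\]
\end{lemma}

\begin{proof}
Number the cycle so that $q_0=q_N$ is the largest curvature, and parametrize it by $s\in[0,2N]$ as follows.
\begin{itemize}
\item On $[2i-2,2i-1]$, put $x(s)=x_i$ and let $P^s$ move linearly from $P_{i-1}$ to $P_i$. Put $E_s(P)=P(x_i)$.
\item For $s=2i-1+\lambda$ with $\lambda\in[0,1]$, put $P^s=P_i$ and $x(s)=(1-\lambda)x_i+\lambda x_{i+1}$. Put $E_s(P)=(1-\lambda)P(x_i)+\lambda P(x_{i+1})$.
\end{itemize}
For convex $P$ we have $E_s(P)\ge P(x(s))$, with equality if $P$ is affine. By \eqref{eq:contact},
\begin{equation}\label{eq:touch}
E_s(P^{s'})\le E_s(P^s)\qquad\text{for all }s,s' .
\end{equation}
Let $p(s)$ and $q(s)$ be the coefficients of $P^s$, and put $\epsilon=\dot p+2\dot q\,x$. Except at finitely many $s$,
\begin{equation}\label{eq:deriv}
\partial_sP^s(v)=\dot q(s)\,|v-x(s)|^2+\ip{\epsilon(s)}{v-x(s)} .
\end{equation}
For an interval $I$, put $\gamma(I)=\int_I|\epsilon|\,ds$, and call the diameter of $x(I)$ the \emph{spread} of $I$. We must show that $|\int_0^{2N}b(x)\,dq|\le5000R_0\,\gamma([0,2N])$. Call $I=[s,s']$ a \emph{valley} if $q(s)=q(s')=\max_Iq$.

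\smallskip
[Crossing a valley]: Every valley $I=[s,s']$ satisfies
\begin{equation}\label{eq:valley}
|p(s')-p(s)|\le\gamma(I),\qquad\Bigl|\int_Ix\,dq\Bigr|\le\gamma(I).
\end{equation}
The second bound follows from the first and the definition of $\epsilon$. For the first, consider
\[
\Psi(p,q):=\max_i\bigl(q|x_i|^2+\ip p{x_i}-P_i(x_i)\bigr),\qquad\frac{dp}{dq}\in-2\,\partial_p\Psi(p,q).
\]
The right side of this differential inclusion is bounded and upper semicontinuous, with nonempty compact convex values. So there is a solution for increasing $q$ from every initial point~\cite[Chapter 2, Section 1]{AC}. Since $\Psi$ is convex in $p$, the distance between two solutions does not increase. For $q\le q(s)$, let $\Phi(p,q)$ be the value at time $q(s)$ of the solution starting from $(p,q)$. It is $1$-Lipschitz in $p$.

If $x_i$ attains the maximum in $\Psi$ at $(p,q)$, it also does so at $(p+2tx_i,q-t)$ for all $t\ge0$. This ray is thus a solution, and $\Phi$ is constant on it. Now take $s_1,s_2\in I\cap[2i-2,2i-1]$ with $q(s_1)\le q(s_2)$. Move $(p(s_2),q(s_2))$ down its ray to curvature $q(s_1)$. This shows that the values of $\Phi$ at $s_1$ and $s_2$ differ by at most
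\[
|p(s_2)-p(s_1)+2(q(s_2)-q(s_1))x_i| ,
\]
which is the $\gamma$-measure of the interval between them. Summing over $i$ proves \eqref{eq:valley}.

\smallskip
[Climbing]: Let $I$ be a closed interval of spread at most $L$. Let $\sigma,\sigma'$ be its endpoints, in either order, and suppose $q(\sigma')=\max_Iq$. Let $s(t)$ be the first point at which $q=t$ on the way from $\sigma$ to $\sigma'$. Then
\begin{equation}\label{eq:climb}
\int_{q(\sigma)}^{q(\sigma')}|x(s(t))-x(\sigma)|^2\,dt\le L\,\gamma(I).
\end{equation}
To see this, follow $E_\sigma(P^s)$ as $s$ moves from $\sigma$ to $\sigma'$. By \eqref{eq:touch}, its total change is at most $0$. Split $I$ into finitely many maximal pieces on which the running maximum of $q$ is strictly increasing or constant.

On a piece $I'$ of the first kind, the derivative of $P^s$ in the direction of travel is convex. So by \eqref{eq:deriv}, the change is at least $\int_{q(I')}|x(s(t))-x(\sigma)|^2dt-L\gamma(I')$.

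A piece $I'$ of the second kind is a valley, traversed from $s_1$ to $s_2$, say. The function $P^{s_2}-P^{s_1}$ is affine, and its slope is at most $\gamma(I')$ by \eqref{eq:valley}. It is nonnegative at $x(s_2)$ by \eqref{eq:touch}. So the change is at least $-L\gamma(I')$. Adding over all pieces gives \eqref{eq:climb}.

\smallskip
[Induction on the spread]: We claim that for every valley $I$ of spread at most $L$, and every $v\in x(I)$,
\begin{equation}\label{eq:induct}
\Bigl|\int_Ib(x-v)\,dq\Bigr|\le2052\,L\,\gamma(I).
\end{equation}
If $L$ is less than every nonzero distance $|x_i-x_j|$, then $x$ takes at most one value on the part of $I$ where $\dot q\ne0$, and the integral vanishes. So it suffices to deduce the claim for $L$ from the claim for $L/2$.

Let $\bar q=\max_Iq$. For $t\le\bar q$, each component of $\{s\in I:q(s)<t\}$ is an open interval whose closure is a valley. Call it \emph{small} if its spread is at most $L/2$, and \emph{large} otherwise. Components are nested or disjoint, and an increasing union of small components is a small component. So every small component lies in a maximal one. There are finitely many maximal ones, since $q$ is piecewise linear.

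Let $I'$ be a maximal small component and $v'\in x(I')$. The function $b(x-v)-b(x-v')$ is affine in $x$ with slope at most $2L$. By the claim for $L/2$ and by \eqref{eq:valley},
\begin{equation}\label{eq:smallpart}
\Bigl|\int_{I'}b(x-v)\,dq\Bigr|\le(1026+2)\,L\,\gamma(I').
\end{equation}
Let $n(t)$ be the number of large components at height $t$. For almost every $t$, the points with $q=t$ outside the maximal small components are exactly the endpoints of these $n(t)$ intervals. So the rest of $I$ contributes at most $2L^2\int_{-\infty}^{\bar q}n(t)\,dt$.

To bound $n(t)$, let $s_0$ be the left endpoint of $I$. As long as possible, let $s_j$ be the first point of $I$ after $s_{j-1}$ with $|x(s_j)-x(s_{j-1})|=L/8$. Put $I_j=[s_{j-1},s_j]$ and $\bar q_j=\max_{I_j}q$. Each block $I_j$, and the leftover piece of $I$, has spread at most $L/4$. Hence each large component contains a whole block. Let $I_{j+1}$ be the first block it contains. Since $\bar q_1=\bar q$, we have $j\ge1$ and $\bar q_{j+1}<t\le\bar q_j$. Therefore
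\[
\int_{-\infty}^{\bar q}n(t)\,dt\le\sum_j(\bar q_j-\bar q_{j+1})_+ .
\]
Suppose $\bar q_j>\bar q_{j+1}$. Apply \eqref{eq:climb} with $\sigma=s_j$ and with $\sigma=s_{j+1}$, taking for $\sigma'$ a maximizer of $q$ on $I_j$. For $t\in(\bar q_{j+1},\bar q_j]$ the point $s(t)$ is the same in both cases, and
\[
|x(s(t))-x(s_j)|^2+|x(s(t))-x(s_{j+1})|^2\ge L^2/128 .
\]
So $\bar q_j-\bar q_{j+1}\le256\,\gamma(I_j\cup I_{j+1})/L$, and $\int n(t)\,dt\le512\,\gamma(I)/L$. The rest of $I$ thus contributes at most $1024L\gamma(I)$. With \eqref{eq:smallpart}, this proves \eqref{eq:induct}.

\smallskip
[Conclusion]: Apply \eqref{eq:induct} to $I=[0,2N]$ with $L=2R_0$. By \eqref{eq:valley}, replacing $v$ with $0$ changes the integral by at most $2R_0\gamma(I)$.
\end{proof}

The constant in Lemma~\ref{lem:cycle} does not depend on the dimension. This lets us dispense with the exact equalities in \eqref{eq:contact} by adding one coordinate for each point.

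\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the splitting \eqref{eq:gwsplit}, so $d=nk$ and we may take $R,\Theta_1\le\Gamma^C$. Let $a=\sqrt8A$ satisfy $|a|\le8R$ and $g_a\le\Gamma^{-2}$. By Proposition~\ref{prop:gauge} and Theorem~\ref{thm:abstract}, it suffices to prove \eqref{eq:gauge} with $\Theta_2=\Gamma^C$.

By \eqref{eq:ga} and Assumption~\ref{as:main}(c), $\sigma_k(A)\ge1/(2\Gamma)$. We have $W(x,y)=\psi(x)-P_y(x)$, where
\[
P_y(x)=q_y|x|^2+\ip{p_y}x+\mathrm{const}_y,\qquad p_y=16Ay,\qquad0\le q_y=4|y|^2\le\bar q:=4\Gamma^2 .
\]
Using the pseudoinverse of $A$, write any entry of $\varphi$ as $\ip x{Bp_y}$ with $|B|\le\Gamma$. Then
\[
\ip x{Bp_y}=\ip x{B\nabla P_{y(x)}(x)}+\ip x{B(\nabla P_y(x)-\nabla P_{y(x)}(x))}-2q_y\ip x{Bx}.
\]
The first term depends only on $x$. The second has absolute value at most $\Gamma^2\Delta$. It remains to approximate $f(x,y):=q_y\ip x{Bx}$, in which we may take $B$ symmetric.

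\smallskip
[Cycles]: We claim that for all $x_1,\dots,x_N\in\cX$ and $y_1,\dots,y_N\in\cY$, with $y_0=y_N$,
\begin{equation}\label{eq:cycles}
\Bigl|\sum_i\bigl(f(x_i,y_i)-f(x_i,y_{i-1})\bigr)\Bigr|\le\Lambda\sum_i\bigl(\Delta(x_i,y_i)+\Delta(x_i,y_{i-1})\bigr),\qquad\Lambda=\Gamma^C .
\end{equation}
We may assume $N\ge2$. Put $t_i=(W(x_i,y_i)+W(x_i,y_{i-1}))^{1/2}$ and, with $0/0=0$,
\[
\lambda_i^+=\frac{W(x_i,y_i)}{t_i}+(\bar q-q_{y_i})t_i,\qquad\lambda_i^-=\frac{W(x_i,y_{i-1})}{t_i}+(\bar q-q_{y_{i-1}})t_i .
\]
These numbers lie in $[0,(1+\bar q)t_i]$. On $\RR^n\times\RR^N$ define
\[
x_i'=(x_i,t_ie_i),\qquad P_i'(x,\xi)=P_{y_i}(x)+q_{y_i}|\xi|^2+\lambda_i^+\xi_i+\lambda_{i+1}^-\xi_{i+1}.
\]
Then $P_j'(x_i')\le\psi(x_i)+\bar qt_i^2$ for all $j$, with equality for $j=i-1$ and $j=i$. So \eqref{eq:contact} holds. Moreover $|x_i'|\le\Gamma^C$, and
\[
\sum_i|\nabla P_i'(x_i')-\nabla P_{i-1}'(x_i')|\le\sum_i\Bigl(|\nabla P_{y_i}(x_i)-\nabla P_{y_{i-1}}(x_i)|+(4+6\bar q)t_i\Bigr).
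\]
The $i$-th term on the right is at most $(4+6\bar q)(\Delta(x_i,y_i)+\Delta(x_i,y_{i-1}))$. Lemma~\ref{lem:cycle}, applied to $B/\Gamma$ extended by zero, gives \eqref{eq:cycles}.

\smallskip
[Potentials]: Give a step from $x\in\cX$ to $x'\in\cX$ through $y\in\cY$ the weight
\[
f(x',y)-f(x,y)+\Lambda\Delta(x,y)+\Lambda\Delta(x',y).
\]
These weights are bounded, and by \eqref{eq:cycles} every closed walk has nonnegative weight. Fix a base point in $\cX$. Let $\alpha(x)$ be the infimum of the weights of the nonempty walks from the base point to $x$. Then $\alpha$ is bounded, and
\[
f(x,y)-\alpha(x)-\Lambda\Delta(x,y)\le f(x',y)-\alpha(x')+\Lambda\Delta(x',y)\qquad\text{for all }x,x',y .
\]
Let $\beta(y)$ be the infimum of the right side over $x'$. Then $|f-\alpha-\beta|\le\Lambda\Delta$. The functions $\alpha$ and $\beta$ are infima of continuous functions of $(x,y(x))$ and of $y$, respectively, so they are Borel. This proves \eqref{eq:gauge}.
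\end{proof}

\section{The rank condition and unbounded supports}

In the rest of the paper the cost is \eqref{eq:gw}. For centered marginals with finite fourth moments, expanding the square gives
\begin{equation}\label{eq:gwF}
F(\pi)=\mathrm{const}-4\int|x|^2|y|^2\,d\pi-8|M(\pi)|^2 .
\end{equation}

\subsection{When the rank condition holds}

\begin{proposition}\label{prop:rank}
Let $\mu$ and $\nu$ be centered with finite fourth moments, and let $k\le n$. In each of the following cases, $M(\pi)$ has rank $k$ for every optimal $\pi$.
\begin{enumerate}
\item $\ropt<4\lambda_{\min}(\Sigma_\nu)^2$.
\item $\mu$ has a density that is positive almost everywhere near the origin. The measure $\nu$ gives no mass to hyperplanes through the origin, and the reflections in these hyperplanes preserve its null sets.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\pi$ be optimal, and let $(X,Y)$ and $(X',Y')$ be independent with law $\pi$. Suppose $M=M(\pi)$ has rank less than $k$. Choose unit vectors with $Mv=0$ and $M^\top u=0$.

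For the first case, put $D=\ip X{X'}-\ip Y{Y'}$. By the centering, $D$ is orthogonal to $|X|^2-|Y|^2$ and to $|X'|^2-|Y'|^2$. Hence $\ropt\ge4\|D\|_2^2$. By Cauchy--Schwarz,
\[
|\Sigma_\nu v|^2=-\EE\bigl[D\ip vY\ip v{Y'}\bigr]\le\|D\|_2\,\ip v{\Sigma_\nu v}.
\]
So $\|D\|_2\ge\lambda_{\min}(\Sigma_\nu)$, a contradiction.

For the second case, let $\bar X$ be the one of $X$ and its reflection in $u^\perp$ that has $\ip u{\bar X}>0$. Let $s(\bar X)$ be the conditional probability that $X=\bar X$, given $\bar X$. Define $\bar Y$ and $s'(\bar Y)$ in the same way, using $v$. Then $0<s'<1$ almost surely, and $0<s<1$ with positive probability.

Keep the law of $(\bar X,\bar Y)$, and draw the two signs again with probabilities $s$ and $s'$. Drawing them comonotonically gives a coupling $\pi_1$, and drawing them independently gives a coupling $\pi_2$. The function $|x|^2|y|^2+4x^\top My$ is invariant under both reflections. So \eqref{eq:gwF} gives $F(\pi_i)=F(\pi)-8|M(\pi_i)-M|^2$, and optimality forces $M(\pi_1)=M(\pi_2)$. But
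\[
u^\top(M(\pi_1)-M(\pi_2))v=4\,\EE\bigl[\ip u{\bar X}\ip v{\bar Y}(\min(s,s')-ss')\bigr]>0 .\qedhere
\]
\end{proof}

\subsection{Truncating the marginals}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Let $\mu_T$ and $\nu_T$ be the marginals conditioned on the balls of radius $T$. Let $\ropt_T$ and $\rho^{(r)}_T$ be the corresponding values. Put $\varepsilon_T=\mu(|x|>T)+\nu(|y|>T)$.

Couple $X\sim\mu$ with $X_T\sim\mu_T$ so that they agree when $|X|\le T$, and do the same for $\nu$. For two independent copies, Cauchy--Schwarz gives
\[
\bigl\||X-X'|^2-|X_T-X_T'|^2\bigr\|_2=O(\varepsilon_T^{1/4}),
\]
and similarly for $Y$. Given $\bP\in\Pi_r$, apply the conditional kernels of these couplings independently to each $x_i$ and $y_i$. The new law satisfies (Sym) and (Mar) for $\mu_T,\nu_T$. It also satisfies (PSD), since the kernels replace $f$ and $g\ge0$ by functions of the same kind. The same construction works in the reverse direction, and for couplings. By Minkowski's inequality,
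\[
|\rho^{(r)}-\rho^{(r)}_T|+|\ropt-\ropt_T|=O(\varepsilon_T^{1/4}),\qquad\text{uniformly in }r .
\]

For large $T$, the centered versions of $\mu_T$ and $\nu_T$ satisfy Assumption~\ref{as:main} with $\Gamma=2T$. Parts (a) and (b) are clear. Suppose (c) fails along a sequence $T\to\infty$. The offending couplings are tight, with uniformly integrable fourth moments. A weak limit of them is then an optimal coupling of $\mu$ and $\nu$ whose cross-covariance has rank less than $k$, contrary to the hypothesis.

Now take $2T=r^{1/(2C)}$, with $C$ from Theorem~\ref{thm:main}. For large $r$,
\[
\ropt-\rho^{(r)}\le\sqrt r\,\exp(-\sqrt r/\log r)+O(\varepsilon_T^{1/4}).
\]
Both assertions follow from Markov's inequality for $\varepsilon_T$.
\end{proof}

\section{Slow convergence for atomic marginals}

We prove Theorem~\ref{thm:lower} by placing an instance for which the first level is not exact on a very small face of a transport polytope. On such a face, polynomials of moderate degree are nearly quadratic. Constants in this section are absolute.

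\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The Shrikhande graph and the $4\times4$ rook's graph are non-isomorphic strongly regular graphs with parameters $(16,6,2,2)$; see~\cite{BVM}. For either graph, let $A_0,A_1,A_2$ be the matrices of equality, adjacency and non-adjacency. Their row sums are $(k_0,k_1,k_2)=(1,6,9)$. Their joint eigenvalues are
\begin{equation}\label{eq:eig}
(1,6,9),\qquad(1,2,-3),\qquad(1,-2,1),
\end{equation}
with multiplicities $1$, $6$ and $9$. So $A_0+A_1/3-A_2/3$ is the Gram matrix of $16$ unit vectors in $\RR^6$, with mean zero and covariance $I/6$.

Place the two configurations $S_1,S_2$ in orthogonal subspaces of $\RR^{12}$. Let $S=S_1\cup S_2$, and let $U_i$ be uniform on $S_i$. For $0\le t\le1/4$, put
\[
\mu_t=(\tfrac12+t)U_1+(\tfrac12-t)U_2,\qquad\nu_t=(\tfrac12-t)U_1+(\tfrac12+t)U_2 .
\]
Let $K_t\subset\RR^{S\times S}$ be their polytope of couplings. The points of $K_0$ with $F=0$ are induced by isometries of $S$. Such an isometry preserves $S_1$ and $S_2$, and the cross-covariance of its coupling is $1/12$ times an orthogonal matrix. By compactness, Assumption~\ref{as:main}(c) holds with a fixed $\Gamma$ for all small $t$.

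For a signed measure $w$ on $S_1\times S_2$ with marginals $U_1,U_2$, put
\[
\pi_t(w):=\frac{1-2t}{32}\sum_{x\in S}\delta_{(x,x)}+2tw .
\]
This has marginals $\mu_t,\nu_t$. Formula \eqref{eq:gwF} also holds for such signed measures. It gives
\begin{equation}\label{eq:face}
F(\pi_t(w))=F_t-32t^2|M(w)|^2,
\end{equation}
where $F_t$ does not depend on $w$.

\smallskip
[The optimal value]: For $w\ge0$ we have $\iint(\ip x{x'}-\ip y{y'})^2dw\,dw=1/3-2|M(w)|^2$. This is positive, because the graphs are not isomorphic. So $m_*:=\max_{w\ge0}|M(w)|^2<1/6$. We claim that for small $t$,
\begin{equation}\label{eq:truevalue}
\ropt=F_t-32t^2m_* .
\end{equation}
Since $F$ is concave on $K_t$, its minimum is attained at a vertex. Every vertex has the form $\pi^0+tE$, where $(\pi^0,E)$ comes from a finite list of basic solutions. Suppose one pair is optimal along a sequence $t\to0$. Then $\pi^0\in K_0$ and $F(\pi^0)=0$. After applying an isometry to $y$, we may assume that $\pi^0$ is diagonal. Then $E\ge0$ off the diagonal, and $E(S_1\times S_2)-E(S_2\times S_1)=2$. Since $\mu_0$ has covariance $I/12$,
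\[
F(\pi^0+tE)=\frac{2t}3\sum_{x,y}E(x,y)|x-y|^2+O(t^2).
\]
The sum is at least $4$, with equality exactly when the off-diagonal part of $E$ is supported on $S_1\times S_2$. The couplings $\pi_t(w)$ give equality, so the optimal pair must give equality too. The marginal constraints then force $\pi^0+tE=\pi_t(w)$ for some $w\ge0$. This proves \eqref{eq:truevalue}.

\smallskip
[A solution at the first level]: Let $A_i$ and $A_i'$ belong to the two graphs, and put
\[
Q:=16^{-3}\sum_{i=0}^2A_i\otimes A_i'/k_i,\qquad\bar w:=U_1\otimes U_2 .
\]
The entries of $Q$ are nonnegative. The triples \eqref{eq:eig} are orthogonal for the weights $1/k_i$. It follows that $Q-\bar w\bar w^\top$ is positive semidefinite, and that its range consists of arrays with zero marginals. So there is a random signed measure $w$, with finitely many values and with marginals $U_1,U_2$, such that $\EE w=\bar w$ and $\EE ww^\top=Q$. It satisfies
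\[
\EE|M(w)|^2=\iint\ip x{x'}^2\,dU_1\,dU_1=1/6 .
\]

\smallskip
[Extension to level $r$]: For a polynomial $f$ in the entries of $\pi$, let $\operatorname{av}f$ be its average over $K_t$. Define
\[
L(f):=(1-t^{5/2})\,\EE f(\pi_t(w))+t^{5/2}\operatorname{av}f .
\]
Let $f$ be a square times a monomial, of degree at most $2r$. We show that $L(f)\ge0$ if $t=r^{-C_2}$ and $C_2$ is large. If $\operatorname{av}f=0$, then $f$ vanishes on the affine hull of $K_t$ and $L(f)=0$. So assume $\operatorname{av}f=1$.

Write $f=gh$, where $g$ is the product of the off-diagonal factors of the monomial, or of three of them if there are more. Then $h\ge0$ on $K_t$. The polytope $K_t$ contains a relative ball of fixed radius, on which all entries are bounded below by a positive constant. So Markov's inequality for convex bodies~\cite{Wil} gives $\|\nabla p\|_{K_t}\le Cr^2\|p\|_{K_t}$ whenever $\deg p\le2r$, with gradients taken in the affine hull.

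Shrink that ball toward a maximizer of $h$ by the factor $1/(Cr^2)$. On the resulting ball, $h\ge\|h\|_{K_t}/2$ and $g\ge r^{-C}$. Hence $\|h\|_{K_t}\le r^C$. By Taylor's formula and repeated use of Markov's inequality, $h$ and its first two derivatives are at most $r^C$ in the affine hull within distance $r^{-2}$ of $K_t$.

If $g$ contains an entry outside $S_1\times S_2$, then $f(\pi_t(w))=0$. If $\deg g=3$, then $|f(\pi_t(w))|\le r^Ct^3$. In the remaining cases, $h$ is a square times diagonal entries, so $h(\pi_t(w'))\ge0$ for every signed $w'$. There are three such cases.
\begin{itemize}
\item If $g=1$, then $\EE f(\pi_t(w))\ge0$.
\item If $g=\pi_z$, expand $h$ at $\pi_t(w')$, where $w'=\EE[w_zw]/\bar w_z$. The linear term has expectation zero, so $\EE f(\pi_t(w))=2t\bar w_z\,h(\pi_t(w'))+O(r^Ct^3)$.
\item If $g=\pi_z\pi_{z'}$, then $\EE f(\pi_t(w))=4t^2Q_{zz'}\,h(\pi_t(\bar w))+O(r^Ct^3)$.
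\end{itemize}
In every case $L(f)\ge t^{5/2}-r^Ct^3\ge0$.

\smallskip
[Conclusion]: Put $\bP(z_1,\dots,z_{2r})=L(\pi_{z_1}\cdots\pi_{z_{2r}})$. We have just shown that $\bP$ is nonnegative and satisfies (PSD). It has mass one and satisfies (Sym) and (Mar), because $L$ is an average over the affine hull of $K_t$. By \eqref{eq:face},
\[
\rho^{(r)}\le L(F)\le F_t-\tfrac{32}6t^2+Ct^{5/2}.
\]
With \eqref{eq:truevalue}, this gives $\ropt-\rho^{(r)}\ge32(\frac16-m_*)t^2-Ct^{5/2}\ge r^{-3C_2}$, once $C_2$ is large enough.
\end{proof}

\end{document}
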